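# Likelihood profiles of hidden Markov models with Poisson and Gaussian emissions. Application to the search for the order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order estimators that use no prior bound minimize a criterion over infinitely many models, and one has to decide when to stop fitting them. For i.i.d mixtures one may stop at the first local minimum, because every additional component improves the fit until the true order is reached. We prove that hidden Markov models with Poisson or Gaussian emissions have no such property. For every $N$ there is a source with positive transition matrix, and nearly deterministic hidden means, that no model with $N$ states fits better than an i.i.d mixture with two components. These flat spots are characterized by polynomial identities of matrices. Even for sources with distinct means and a positive invertible transition matrix, the upper half of the likelihood profile can have any strictly decreasing shape. As an application, we determine exactly which look-ahead searches are consistent with the penalty of Chambaz, Garivier and Gassiat, and we show that with BIC no look-ahead fixed in advance is consistent.

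*Key words:* BIC, hidden Markov model, mixture inequality, order estimation, polynomial identity

## 1 Introduction

Hidden Markov models (HMM) go back to Baum & Petrie (1966); see (Cappé et al., 2005) for their theory and applications. The *order* $k_0$ of a HMM is the least number of hidden states needed to generate it. It is rarely known in advance.

The first consistent order estimators (Finesso, 1991; Liu & Narayan, 1994) required an upper bound on $k_0$. Kieffer (1993) and Gassiat & Boucheron (2003) removed this requirement for finite alphabets, and Chambaz, Garivier & Gassiat (2009) removed it for Poisson and Gaussian emissions. Later work includes minimal penalties for i.i.d mixtures (Gassiat & van Handel, 2013), Bayesian procedures (Gassiat & Rousseau, 2014) and nonparametric emissions (Lehéricy, 2019).

Dispensing with the bound creates a difficulty, raised in Section 4.1 of (Chambaz et al., 2009): which orders must actually be fitted? In the simulations reported there the criterion goes down and then up, so its minimum is easy to locate. The same picture underlies the practice of testing $k$ states against $k+1$ (see for instance Rydén et al., 1998), and the local order estimators of (Chambaz, 2006; Chambaz & Rousseau, 2008).

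Let us recall why the picture is reliable for i.i.d mixtures. Write $D_k$ for the Kullback-Leibler divergence, per observation, between the source and the model of order $k$. We call $k\mapsto D_k$ the *likelihood profile*. A mixture that cannot be improved by adding one component is optimal among all mixtures, by convexity (Lindsay, 1983). Hence $D_k>D_{k+1}$ for every $k<k_0$ (Leroux, 1992).

For the memory length of a Markov chain, on the other hand, the profile can have *flat spots*, where $D_k=D_{k+1}>0$ (Peres & Shields, 2005). The reason is that a chain with short memory cannot see long-range dependence. This reason does not apply to HMM, whose memory is already infinite with two states. It is classical that one can construct sources which small automata compress poorly (Ziv & Lempel, 1978). But consistency depends on whether the gain is *exactly* zero, since any positive gain per observation eventually exceeds the penalty. To our knowledge this question was open for HMM.

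In this paper we prove the following.

- Exact flat spots start at any order $j\ge2$ and have any length. Their height can approach the largest value compatible with the marginal distribution (Theorem 1).
- Flat spots at the i.i.d model come from polynomial identities of matrices, and long ones arise in no other way (Theorem 2).
- For sources with distinct means and a positive invertible transition matrix, the upper half of the profile can be proportional to any sequence strictly decreasing to zero (Theorem 3).
- With the penalty of (Chambaz et al., 2009), a look-ahead search is consistent if and only if its horizon tends to infinity with the sample size at every order $k\geq2$ (Theorem 5). Bounded horizons also fail with BIC (Theorem 6), and the criterion can keep arbitrarily many local minima forever (Theorem 7).

The main idea is that the likelihood of a HMM with $N$ states is a product of $N\times N$ matrices, and that such matrices satisfy polynomial identities (Amitsur & Levitzki, 1950; Rowen, 1980). We turn an identity into a law for the hidden sequence. Navascués & Vértesi (2018) used these identities in a related way, to annihilate homogeneous matrix product states. Mossel & Roch (2006) embedded parity checks in HMM to prove computational hardness. The form of Theorem 3 is inspired by (Greenbaum et al., 1996).

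### Organization of the paper

Section 2 contains the results on likelihood profiles and their proofs. They are applied to order identification in Section 3. Two lemmas are proved in Appendix A, and Appendix B establishes the basic properties of the profile.

## 2 Likelihood profiles

### Flat spots for HMM

Let $\mathcal C$ be a compact interval with nonempty interior. We consider two families $(f_m:m\in\mathcal C)$ of emission densities.

**Gaussian emission (GE)** $f_m$ is the Gaussian density with mean $m$ and known variance $\sigma^2$.

**Poisson emission (PE)** $f_m$ is the Poisson density with mean $m$, and $\mathcal C\subset(0,\infty)$.

All results hold in both examples. A parameter $\theta=(\pi,\mathbf p,\mathbf m)\in\Theta_k$ consists of the law $\pi$ of $Z_0$, the transition matrix $\mathbf p$ of a Markov chain $\{Z_i\}_{i\ge0}$ on $\{1,\dots,k\}$, and means $\mathbf m\in\mathcal C^k$. Given the chain, the $X_i$ are independent with densities $f_{S_i}$, where $S_i=m_{Z_i}$. The law of the observations is denoted by $P_\theta$, and the density of $X_1^n$ is

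$$g_\theta(x_1^n)=\pi\prod_{i=1}^n\Big[\mathbf p\,\mathrm{diag}\big(f_{m_1}(x_i),\dots,f_{m_k}(x_i)\big)\Big]\mathbf 1. \tag{1}$$

A *source* $P$ is a HMM whose hidden chain is irreducible and stationary. Its order $k_0$ is the least $k$ such that $P=P_\theta$ for some $\theta\in\Theta_k$. It is *positive* if all its transition probabilities are positive.

Let $K$ denote the Kullback-Leibler divergence, and $K_n$ the divergence between laws of $X_1^n$. Set

$$\ell_n(k)=\max_{\theta\in\Theta_k}\log g_\theta(X_1^n),\qquad D_k=\lim_{n\to\infty}\frac1n\min_{\theta\in\Theta_k}K_n(P,P_\theta).$$

By Lemma 9 (see Appendix B), the limit exists, it is positive if and only if $k<k_0$, and $n^{-1}[\ell_n(k')-\ell_n(k)]\to D_k-D_{k'}$ almost surely (a.s).

Let $w$ be the law of $S_1$ under the source, $\mathcal S$ its support and $j=|\mathcal S|$. The marginal density of the source is $q=\sum_s w(s)f_s$. We write $Q$ for the i.i.d law with marginal $q$, and $I(q)=\sum_s w(s)K(f_s,q)$. Then

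$$K_n(P,Q)=nI(q)-I(S_1^n;X_1^n), \tag{2}$$

where $I(\cdot\,;\cdot)$ is the mutual information. As $Q$ belongs to the model of order $j$, one always has $D_j\le I(q)$.

**Theorem 1 (flat spots)** *Let $q$ be a mixture, with positive weights, of $j\ge2$ distinct emission densities. Let $N\ge j$ and $0<\delta<I(q)$. There is a positive source with marginal $q$ such that*

$$E_P\left[\frac{g_\theta(X_1^n)}{q(X_1)\cdots q(X_n)}\right]=1\quad\text{for all }n\ge1\text{ and }\theta\in\Theta_N, \tag{3}$$

*and*

$$D_j=D_{j+1}=\dots=D_N\ \ge\ I(q)-\delta .$$

*If the last inequality is weakened to $D_N>0$, the source can be chosen with order at most $j(N+2)2^{N+2}$.*

Let us call a source an *$N$-design* if, for every $n\geq1$ and every map $G$ from $\mathcal S$ to the real $N\times N$ matrices,

$$E\big[G(S_1)\cdots G(S_n)\big]=\big(E\,G(S_1)\big)^n. \tag{4}$$

In other words, the difference between the two sides, as a polynomial in the noncommuting variables $G(s)$, is an identity of $N\times N$ matrices. An $N$-design is a $k$-design for each $k\le N$.

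**Theorem 2 (characterization)** *Let $P$ be a source with $j$ distinct means, and $D^{\mathrm{iid}}=\lim_n n^{-1}K_n(P,Q)$.*

*(a) If $P$ is an $N$-design, then (3) holds and $D_k=D^{\mathrm{iid}}$ for $j\le k\le N$.*

*(b) If $D_{2jN}=D^{\mathrm{iid}}$, then $P$ is an $N$-design.*

The sequence $K_n(P,Q)$ is superadditive. Hence $D^{\mathrm{iid}}$ exists, and is positive unless $P=Q$.

### Particular case of regular sources

In Theorem 1, several states share the same mean. Let us call a source *regular* if it is positive, its transition matrix is invertible and its means are pairwise distinct.

**Theorem 3 (prescribed profiles)** *Let $R\ge1$ and $d_0>d_1>\dots>d_R=0$. For every small enough $\varepsilon>0$, there is a regular source of order $2R+2$ such that*

$$D_{R+2+r}=\varepsilon d_r\qquad(0\le r\le R).$$

### Comment

By (3), the Bayes factor against $Q$ of any prior on $\Theta_N$ has expectation one at every sample size, exactly as if the data were i.i.d. The proof does not use the form of the competitor's emission densities. Allowing it unknown variances, or nonparametric emissions, changes nothing.

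Theorem 3 shows that misleading profiles do not need large or degenerate sources. For instance, 99% of the divergence left at order $k_0/2+1$ may disappear only at the last step.

We leave two questions open. One is whether a regular source can have an exact flat spot. The other is whether the order in Theorem 1 must be exponential in $N$. By Theorem 2(b), a long flat spot yields a matrix identity computed by an algebraic branching program of width at most $k_0+1$. The second question is thus tied to the conjecture of Bogdanov & Wee (2005) that such programs have exponential size.

### Proof of Theorems 1, 2 and 3

*Proof of Theorem 2.* (a) Let $\theta\in\Theta_k$ with $k\le N$, and set

$$G(s)=\int \mathbf p\,\mathrm{diag}\big(f_{m_1}(x),\dots,f_{m_k}(x)\big)\frac{f_s(x)}{q(x)}\,dx,$$

with sums in place of integrals in example **PE**. This is finite because $f_s\le q/w(s)$, and $E\,G(S_1)=\mathbf p$. By (1), conditional independence and (4), the left-hand side of (3) equals

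$$\pi E[G(S_1)\cdots G(S_n)]\mathbf 1=\pi\mathbf p^n\mathbf 1=1.$$

Jensen's inequality gives $K_n(P,P_\theta)\ge K_n(P,Q)$. Equality is attained when $k\ge j$.

(b) Let $u$ be a row vector of size $N$. Let $G$ and $v$ be maps from $\mathcal S$ to $N\times N$ matrices and to column vectors, with $E\,v(S_1)=0$. Consider the HMM whose $2jN$ states are the pairs $(s,e)$, where $s\in\mathcal S$ and $e$ is a signed standard row vector. State $(s,e)$ has mean $s$, and moves to $(s',e')$ with probability

$$\frac{w(s')}{2N}\Big\{1+e\,v(s')+N\big\langle \varepsilon u+e\,G(s'),\,e'\big\rangle\Big\}.$$

These are transition probabilities when $G$, $v$ and $|\varepsilon|$ are small. Start with $e$ uniform.

Write $\widehat G(x)=\sum_s G(s)w(s)f_s(x)/q(x)$, and define $\widehat v$ likewise. Let $y_i$ be the conditional mean, under this HMM, of the component $e$ at time $i$ given $X_1^i$. Bayes' formula gives $y_0=0$ and

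$$y_i=\frac{\varepsilon u+y_{i-1}\widehat G(X_i)}{1+y_{i-1}\widehat v(X_i)},\qquad \frac{g_\theta(X_1^n)}{\prod_i q(X_i)}=\prod_{i=1}^n\big(1+y_{i-1}\widehat v(X_i)\big).$$

If $\max_s\|G(s)\|\le1/4$, then $y_i=O(\varepsilon)$ and, uniformly in $i$ and in the data,

$$y_i=\varepsilon\sum_{l=0}^{i-1}u\,\widehat G(X_{i-l+1})\cdots\widehat G(X_i)+O(\varepsilon^2).$$

Taking expectations under $P$, we obtain

$$D^{\mathrm{iid}}-D_{2jN}\ \ge\ \varepsilon\sum_{l\ge0}u\,E\big[\widehat G(X_1)\cdots\widehat G(X_l)\,\widehat v(X_{l+1})\big]-O(\varepsilon^2).$$

The left-hand side is zero and $\varepsilon$ may have either sign, so the series vanishes. Replacing $G$ by $tG$ shows that each term vanishes. By homogeneity this holds for all $u$, all $G$ and all centered $v$.

Now $E[\widehat G(X_i)\mid S_i=s]=\sum_{s'}\Gamma(s,s')G(s')$, where $\Gamma(s,s')=w(s')\int f_sf_{s'}/q$. The matrix $\Gamma$ preserves means under $w$. It is invertible because the $f_s$ are linearly independent. Therefore

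$$E[G(S_1)\cdots G(S_l)\,v(S_{l+1})]=0$$

for all $G$ and all centered $v$. Taking for $v$ the columns of $G-E\,G(S_1)$ gives (4) by induction. □

*Proof of Theorem 1.* Say that a law on $\mathcal S^L$ is *balanced* if, for every $N\times N$ matrix-valued $G$,

$$E[G(S_a)\cdots G(S_b)]=\Big(\sum_s w(s)G(s)\Big)^{b-a+1}\qquad(1\le a\le b\le L).$$

*Step 1: from balanced laws to positive designs.* Concatenate independent words drawn from a balanced law, and shift the sequence by an independent uniform phase. The result is a function of an irreducible stationary chain, whose state is, for instance, the current word together with the position in it. Given the phase, any time interval splits into independent subwords. Hence (4) holds, and $S_1$ has law $w$.

Let $\mathbf p$ and $\pi$ be the transition matrix and stationary law of this chain. Replace $\mathbf p$ by the positive matrix $(1-\eta)\mathbf p+\eta\mathbf 1\pi$. The new chain restarts from $\pi$ at independent random times. Given these times, it consists of independent stationary pieces of the old chain, so (4) still holds. By Lemma 9(iii), $D_j$ changes arbitrarily little when $\eta$ is small.

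In view of Theorem 2(a), it remains to construct balanced laws with the required values of $D^{\mathrm{iid}}$.

*Step 2: an explicit balanced law.* For all $N\times N$ matrices $A$ and $B$,

$$\sum_{\sigma}\mathrm{sgn}(\sigma)\,BA^{\sigma(0)}BA^{\sigma(1)}B\cdots A^{\sigma(N)}B=0, \tag{5}$$

where $\sigma$ ranges over the permutations of $\{0,\dots,N\}$. This classical identity holds because the sum is an alternating multilinear function of $A^0,\dots,A^N$, which are linearly dependent by the Cayley-Hamilton theorem.

Let $L=N+2+N(N+1)/2$. To each $\sigma$ associate the set $M_\sigma$ of marked positions $i_0=1$ and $i_{r+1}=i_r+\sigma(r)+1$, so that $i_{N+1}=L$. Choose a nonzero function $\chi:\mathcal S\to[-1,1]$ with mean zero under $w$, and consider the law

$$\prod_{i=1}^Lw(s_i)\cdot\Big[1+\frac1{(N+1)!}\sum_\sigma\mathrm{sgn}(\sigma)\prod_{i\in M_\sigma}\chi(s_i)\Big]. \tag{6}$$

A proper subword misses position $1$ or position $L$, so its letters are i.i.d. For the whole word, apply (5) with $A=\sum_s w(s)G(s)$ and $B=\sum_s w(s)\chi(s)G(s)$. Thus (6) is balanced.

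The sets $M_\sigma$ are distinct, so the products in (6) are orthogonal, and (6) is not $w^{\otimes L}$. Tensor products of the $f_s$ are linearly independent. Hence $P\neq Q$ and $D^{\mathrm{iid}}>0$.

To generate (6) with few states, reveal a uniform $\sigma$ one value at a time, and draw the first $L-1$ letters independently from $w$. Keep a running sign $\zeta$, initially $1$. At each marked position $i<L$, multiply $\zeta$ by a random sign with mean $\chi(s_i)$, and by the sign of the inversions created by the new value of $\sigma$. Draw the last letter from $w(s)(1+\zeta\chi(s))$.

The state consists of the set of values of $\sigma$ already used, the distance to the next mark, $\zeta$ and the current letter. This makes at most $2^{N+1}\cdot(N+2)\cdot2\cdot j$ states, and the reachable ones form an irreducible chain. The last assertion of the theorem follows.

*Step 3: a balanced law with small entropy.* Regard the $jN^2$ entries of the matrices $G(s)$ as indeterminates. Associate with each word $s_1^L$ the list of entries of all the products $G(s_a)\cdots G(s_b)$. This list of polynomials lies in a real vector space of dimension at most $V=L^2N^2(L+1)^{jN^2}$.

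By Carathéodory's theorem, used as in the construction of cubature formulas (Tchakaloff, 1957), its mean under $w^{\otimes L}$ is also its mean under a law supported on at most $V+1$ words. That law is balanced. The entropy rate of the resulting sequence $\{S_i\}$ is at most $L^{-1}\log(V+1)$. By (2),

$$D^{\mathrm{iid}}\ge I(q)-L^{-1}\log(V+1),$$

which exceeds $I(q)-\delta/2$ for large $L$. □

For Theorem 3 we use a source that carries one bit around a cycle. Let $T=R+1$, and choose distinct interior points $\mu_0^+,\mu_0^-,\mu_1,\dots,\mu_R$ of $\mathcal C$. Let $\xi$ be a uniform sign. Given $\xi$, let $Y_0,\dots,Y_R$ be independent emissions with respective means

$$\mu_0^{\xi},\quad \mu_1+\xi\delta_1,\quad\dots,\quad\mu_R+\xi\delta_R .$$

Set $\tau=E[\xi\mid Y_0]$ and $\kappa=E\tau^2=E\tau\xi>0$. Let $J_b$ be the Fisher information of the emission family at $\mu_b$. For $u\in(0,\infty)^R$, take

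$$\delta_b^2=\frac{2T\varepsilon u_b}{\kappa J_b}.$$

Concatenating independent copies of $Y_0^R$, with a uniform phase, gives a source $P_{\varepsilon,u}$ with $2R+2$ states. Its transition matrix does not depend on $(\varepsilon,u)$.

**Lemma 4** *As $\varepsilon\to0$, uniformly for $u$ in compact subsets of $(0,\infty)^R$, the profile of $P_{\varepsilon,u}$ satisfies*

$$D_{R+2+r}=\varepsilon\sum_{b>r}u_b+o(\varepsilon)\qquad(0\le r\le R).$$

This lemma is proved in Appendix A.

*Proof of Theorem 3.* Set $u_b^*=d_{b-1}-d_b$. Fix $0<\gamma<\min_bu_b^*$, and let $U=\{u:\|u-u^*\|_\infty\le\gamma\}$. Define

$$\Psi_b(u)=\varepsilon^{-1}(D_{R+1+b}-D_{R+2+b})\qquad(1\le b\le R).$$

By Lemma 4, $\|\Psi(u)-u\|_\infty\le\gamma/2$ on $U$ for all small $\varepsilon$. For small $\varepsilon$ the means are also distinct and belong to $\mathcal C$. Fix such an $\varepsilon$.

Positive invertible stochastic matrices are dense. Replace the transition matrix by one of them, the same for all $u$. By Lemma 9(iii) and compactness, we may choose it so that the new map $\Psi$, which is continuous, satisfies $\|\Psi(u)-u\|_\infty\le\gamma$ on $U$.

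The map $u\mapsto u^*+u-\Psi(u)$ then sends $U$ into itself. Brouwer's theorem provides $u$ with $\Psi(u)=u^*$. Since $D_{2R+2}=0$, the corresponding regular source has the prescribed profile. Its order is $2R+2$ because $D_{2R+1}>0$. □

## 3 Application to order identification

Consider the criterion

$$\mathrm{crit}_n(k)=-\ell_n(k)+\mathrm{pen}(n,k),$$

and let $\widehat k_n$ be its smallest global minimizer. Given deterministic integer horizons $h_n(k)>k$, the *look-ahead search* returns

$$\widetilde k_n=\inf\big\{k\ge1:\ \mathrm{crit}_n(k)\le\mathrm{crit}_n(k')\ \text{ for all }k<k'\le h_n(k)\big\}.$$

The choice $h_n(k)=k+1$ gives the first local minimum. More cautious choices are $k+10$, $2k$ or $2^k$. We call an estimator *consistent* if, for every source, it equals $k_0$ eventually a.s.

We consider penalties such that, for some $\alpha>2$, each $k$ and all large $n$,

$$\mathrm{pen}(n,k)=o(n),\qquad \mathrm{pen}(n,k+1)-\mathrm{pen}(n,k)\ge\frac{(k+1)^2+\alpha}{2}\log n. \tag{7}$$

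The HMM penalty in Theorem 5 of (Chambaz et al., 2009) satisfies (7), and that theorem states that it makes $\widehat k_n$ consistent. (Their mixture inequalities are uniform in the law of $Z_0$, which is a free parameter here.)

**Theorem 5 (consistency of $\widetilde k_n$)** *Suppose that the penalty satisfies (7) and that $\widehat k_n$ is consistent. Then $\widetilde k_n$ is consistent if and only if*

$$\lim_{n\to\infty}h_n(k)=\infty\quad\text{for every }k\ge2 .$$

**Theorem 6 (BIC)** *Let $\mathrm{pen}(n,k)=\frac{k^2}{2}\log n$, and suppose that $\sup_nh_n(k)<\infty$ for each $k\le12$. There are positive sources of arbitrarily large order for which $\widetilde k_n\le12$ eventually a.s.*

**Theorem 7 (local minima)** *Suppose that the penalty satisfies (7). Let $r\ge1$, and let $h$ be an integer-valued function with $h(k)>k$. There are a source and integers*

$$j_1<h(j_1)<j_2<\dots<j_r<h(j_r)<k_0$$

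*with the following property. Eventually a.s, for each $i\le r$, every minimizer of $\mathrm{crit}_n$ over $\{1,\dots,h(j_i)\}$ lies in $(h(j_{i-1}),j_i]$, where $h(j_0)=0$.*

Thus no function of the current order, however fast it grows, is a safe horizon. The resulting error is not a small one. By Theorem 1, the selected model can lose almost $I(q)$ per observation.

At finite sample sizes the failure also affects regular sources. Take the source of Theorem 1 with $N\ge\sup_nh_n(j)$, and a penalty satisfying (7). The proof below shows that $P\{\widetilde k_n\le j\}\to1$. The law of $X_1^n$ and $D_j$ are continuous in the parameter, and regular sources are dense. So for every large $n$ there is a nonempty open set of regular sources, with a number of states independent of $n$, on which $D_j>I(q)-2\delta$ and $P\{\widetilde k_n\le j\}>1-\delta$.

The proofs combine (3) with mixture inequalities. Call *code of order $k$* any average, under a probability measure, of functions of the form (1) in which the emission densities are replaced by nonnegative functions with integral at most one. The proof of Theorem 2(a) shows that if $P$ is an $N$-design and $\rho$ is a code of order $k\le N$, then

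$$E_P\Big[\rho(X_1^n)\Big/\prod_{i=1}^n q(X_i)\Big]\le1. \tag{8}$$

**Lemma 8** *Fix $k\geq1$.*

*(i) There are codes $\rho_n$ of order $k$ and a constant $C$ such that*

$$\ell_n(k)\le\log\rho_n(X_1^n)+\frac{k^2}{2}\log n+C.$$

*(ii) For every finite set $\mathcal S\subset\mathcal C$, there are codes $\rho'_n$ of order $k$ such that, a.s under every source with means in $\mathcal S$,*

$$\ell_n(k)\le\log\rho'_n(X_1^n)+\Big(\frac{k^2}{2}-\frac k4+o(1)\Big)\log n.$$

Part (i) is a version of Theorem 1 in (Chambaz et al., 2009). The saving of $\frac k4\log n$ in part (ii) is what lets us treat BIC. The proof is in Appendix A.

*Proof of Theorem 5.* Suppose that $h_n(j)\le N$ infinitely often, for some $j\ge2$ and some $N$. Take an $N$-design with $j$ distinct means and $D_N>0$, as constructed for Theorem 1. Its order exceeds $N$.

By (8), Markov's inequality and the Borel-Cantelli lemma, any sequence of codes of order $k\le N$ satisfies

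$$\log\rho_n(X_1^n)\le\sum_{i=1}^n\log q(X_i)+\log n+2\log\log n\quad\text{eventually a.s.} \tag{9}$$

Since $\ell_n(j)\ge\sum_i\log q(X_i)$, Lemma 8(i) gives

$$\ell_n(k)-\ell_n(j)\le\Big(\frac{k^2}2+1+o(1)\Big)\log n .$$

By (7), eventually a.s $\mathrm{crit}_n(j)<\mathrm{crit}_n(k)$ for all $j<k\le N$. Hence $\widetilde k_n\le j<k_0$ infinitely often, a.s.

Conversely, suppose that $h_n(k)\to\infty$ for every $k\ge2$. If $2\le k<k_0$, then eventually a.s $h_n(k)\ge k_0$ and, by Lemma 9, $\mathrm{crit}_n(k_0)<\mathrm{crit}_n(k)$. So the search does not stop at $k$.

It does not stop at $1<k_0$ either, because $D_2<D_1$. To see this, let $f_m$ minimize $K(q,f_m)$. As $k_0>1$, the mixture $q$ has at least two distinct components, so

$$\sum_sw(s)\int \frac{q f_s}{f_m}=\int \frac{q^2}{f_m}>1.$$

For some $s$, the function $\eta\mapsto\int q\log[(1-\eta)f_m+\eta f_s]$ therefore has a positive derivative at zero. An i.i.d mixture with two components thus fits strictly better than $f_m$.

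Finally, the search eventually stops at $k_0$, which is the global minimizer. □

*Proof of Theorem 6.* Take any $N\ge\max_{k\le12}\sup_nh_n(k)$, and a positive $N$-design with $j=2$ and $D_N>0$. By (9) and Lemma 8(ii), for $k\le N$, a.s,

$$\mathrm{crit}_n(k)-\mathrm{crit}_n(2)\ge\Big(\frac{k^2-4}{2}-\frac{k^2}{2}+\frac k4-1-o(1)\Big)\log n=\Big(\frac k4-3-o(1)\Big)\log n .$$

Eventually a.s, a minimizer $k^*$ of the criterion over $\{1,\dots,N\}$ is therefore at most $12$. Since $h_n(k^*)\le N$, the search stops at $k^*$ or earlier, whereas $k_0>N$. □

*Proof of Theorem 7.* The law (6) can be defined on any finite alphabet with at least two letters, so we may iterate it.

Let $P_1$ be an i.i.d mixture with two components, with $j_1=2$ states. Call its hidden letters words of level 1. Suppose that $P_i$ is a source with $j_i$ states whose hidden sequence is made of i.i.d words of level $i$. Apply (6) with these words as letters and $N=h(j_i)$. This defines words of level $i+1$ and a source $P_{i+1}$, which we represent with $j_{i+1}>h(j_i)$ states.

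Take $P=P_{r+1}$ and condition on its phase. Let $g_i$ be the density of $X_1^n$ under $P_i$, started in the corresponding phase. It belongs to the model of order $j_i$.

Let $i\le r$ and $k\le h(j_i)$. Dividing a function of the form (1) by $g_i$ gives a product of nonnegative $k\times k$ matrices, one for each word of level $i$. The expectation of this product factorizes over the words of level $r+1$.

Over a complete word of level $r+1$, the expected product is the same under $P$ as under $P_i$, by balance at levels $r,r-1,\dots,i$ in turn. Over each of the two incomplete words, it is entrywise at most a constant times its value under $P_i$, because the hidden laws have a bounded ratio. Consequently $E[\rho/g_i]\le C$ for all codes $\rho$ of order $k$, with $C$ independent of $n$. As in (9), a.s,

$$\ell_n(k)\le\log g_i(X_1^n)+\Big(\frac{k^2}2+1+o(1)\Big)\log n\qquad(k\le h(j_i)). \tag{10}$$

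Since $\ell_n(j_i)\ge\log g_i(X_1^n)$, condition (7) shows that eventually $\mathrm{crit}_n(j_i)<\mathrm{crit}_n(k)$ for $j_i<k\le h(j_i)$.

Each word of level $i+1$ has the same law under $P$ as under $P_{i+1}$. By the strong law of large numbers, $n^{-1}\log(g_{i+1}/g_i)$ tends a.s to a positive multiple of the divergence between $P_{i+1}$ and $P_i$ over one such word. This limit is positive. By (10), eventually $\mathrm{crit}_n(j_{i+1})<\mathrm{crit}_n(k)$ for every $k\le h(j_i)$.

These two comparisons locate the minimizers as claimed. The case $i=r$ also gives $D_{h(j_r)}>0$, so $k_0>h(j_r)$. □

## A Proofs of Lemmas 4 and 8

*Proof of Lemma 4.* The case $r=R$ is trivial. Let $r<R$ and $k=R+2+r$. Write $\varphi_b$ for the score of the emission family at $\mu_b$.

*Upper bound.* Use the HMM that remembers $\xi$ at phases $0,\dots,r$ and has a single state, with mean $\mu_b$, at each phase $b>r$. It has $k$ states.

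Under the source, the conditional law of $Y_{r+1}^R$ given $Y_0^r$ has density

$$1+E[\xi\mid Y_0^r]\sum_{b>r}\delta_b\varphi_b(y_b)+O(\varepsilon)$$

with respect to $\bigotimes_{b>r}f_{\mu_b}$, the remainder being taken in $L^3$. Moreover $E[\xi\mid Y_0^r]-\tau\to0$ in $L^2$. The divergence per period is therefore

$$\frac\kappa2\sum_{b>r}J_b\delta_b^2+o(\varepsilon)=T\varepsilon\sum_{b>r}u_b+o(\varepsilon).$$

Averaging over the phase does not increase it. This proves the upper bound. In particular $D_k=O(\varepsilon)$.

*Lower bound.* We show that a good model must devote its states to separate phases, and then loses the bit at a phase that has only one state.

Choose $\theta\in\Theta_k$ with $K_n(P,P_\theta)\le nD_k$, which is possible by Lemma 9(i). Draw the phases $\Phi_i$ and the data from the source. Then draw $Z_0^{n+1}$ from its conditional law under $\theta$ given $X_1^n$. Set $\mathcal F_i=\sigma(\Phi_0,X_1^{i-1},Z_0^i)$.

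Let $c_i$ be the divergence between the conditional law of $(X_i,Z_{i+1})$ given $\mathcal F_i$ and its law under $\theta$ given $Z_i$. The chain rule gives

$$\sum_{i\le n}Ec_i\le K_n(P,P_\theta)+I(\Phi_0;X_1^n)\le nD_k+\log T.$$

Let $\Lambda_z$ denote the law under $\theta$ of consecutive observations, the first of which is emitted from state $z$. By the chain rule and data processing,

$$K\big(\mathcal L(X_i^{i+t-1}\mid\mathcal F_i),\Lambda_{Z_i}\big)\le E[c_i+\dots+c_{i+t-1}\mid\mathcal F_i]. \tag{11}$$

Take $t=\lceil\log^2\varepsilon\rceil\ge T$. Let $\iota$ be an independent uniform time in $\{T,\dots,n-t\}$, and set $(\Phi,Z)=(\Phi_\iota,Z_\iota)$. Choose $n$ so large that

$$\bar c:=\frac{nD_k+\log T}{n-t-T+1}\le D_k+\varepsilon^2.$$

Write $H$ for entropy. By (11) and convexity,

$$t\bar c\ \ge\ I(\Phi;X_\iota^{\iota+t-1}\mid Z)\ \ge\ H(\Phi\mid Z)-H(\Phi\mid X_\iota^{\iota+t-1}).$$

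The marginals at different phases are separated in total variation, uniformly for small $\varepsilon$, and different periods are independent. By the inequalities of Hoeffding and Fano, the last entropy is at most $Ce^{-ct}$.

Assign to each state $z$ its most likely phase $\phi(z)$. The error probability of this rule is at most $H(\Phi\mid Z)$. Hence

$$\eta:=\Pr\{\Phi\ne\phi(Z)\}=O(\varepsilon\log^2\varepsilon)=o(\sqrt\varepsilon).$$

In particular, every phase is assigned at least one state.

Let $E_a$ denote expectation given $\Phi=a$, and let $Y_0^R$ be the period containing $\iota$. The windows from phase $a$ to phase $R$ in different periods are disjoint, so (11) gives

$$E_a\,K\big(\mathcal L(Y_a^R\mid\iota,\mathcal F_\iota),\Lambda_Z\big)\le T\bar c. \tag{12}$$

Suppose that a single state $z$ is assigned to phase $a$. Then $\Pr\{Z\ne z\mid\Phi=a\}\le T\eta$. By (12), convexity and Pinsker's inequality,

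$$\|\Lambda_z-\mathcal L(Y_a^R)\|_{TV}=o(1). \tag{13}$$

This is impossible for $a=0$, because the law of $Y_0$ is at positive distance from $\{f_m:m\in\mathcal C\}$. So phase $0$ has at least two states, and at most $R+r$ states remain for the other $R$ phases. Consequently some phase $a\in\{1,\dots,r+1\}$ has a single state $z$.

Fix bounded functions $\psi_b$ with $\int\psi_bf_{\mu_b}=0$, and let $W=\sum_{b\ge a}\delta_b\psi_b(Y_b)=O(\sqrt\varepsilon)$. The variable $\tau=E[\xi\mid Y_0]$ is known at time $\iota$. Apply the inequality $K(\mu,\nu)\ge\mu(F)-\log\nu(e^F)$ to (12), with $F=\tau W$:

$$T\bar c\ \ge\ E_a[\tau W]-E_a[\tau\Lambda_Z(W)]-\tfrac12E_a[\tau^2\Lambda_Z(W^2)]-O(\varepsilon^{3/2}).$$

The first expectation is $\kappa\sum_{b\ge a}\delta_b^2\int\psi_b\varphi_bf_{\mu_b}+o(\varepsilon)$. Since $E_a\tau=0$, the second is $O(\eta\sqrt\varepsilon)=o(\varepsilon)$. By (13), the third is $\kappa\sum_{b\ge a}\delta_b^2\int\psi_b^2f_{\mu_b}+o(\varepsilon)$. Thus

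$$TD_k\ \ge\ \kappa\sum_{b\ge a}\delta_b^2\int\Big(\psi_b\varphi_b-\tfrac12\psi_b^2\Big)f_{\mu_b}-o(\varepsilon).$$

Taking $\psi_b$ close to $\varphi_b$ in $L^2(f_{\mu_b})$ makes the integral as close to $J_b/2$ as we wish. Since $a\le r+1$, the lower bound follows. All the estimates are uniform for $u$ in a compact set. □

*Proof of Lemma 8.* Let $v(m)=\prod_{s\in\mathcal S}(m-s)^2$. In both examples there is a monic polynomial $\psi$ of degree $2|\mathcal S|$ such that $\int\psi f_m=v(m)$. It is bounded below. Hence, for $0\le\lambda\le1$ and $m\in\mathcal C$,

$$\int e^{-\lambda\psi}f_m\le1-\lambda v(m)+C_0\lambda^2,$$

and $\widetilde f_m=f_m\exp\{-\lambda\psi+\lambda v(m)-C_0\lambda^2\}$ has integral at most one. We take $\lambda=0$ for (i), and $\lambda=(\sqrt n\log n)^{-1}$ for (ii).

For each $l\ge0$ with $2^l\le n$, take a regular grid of $\mathcal C$ with mesh of order $2^{-l/2}$, including the endpoints. Put mass $C_1e^{-\lambda2^lv(m)}$ at each of its points $m$. Let $\nu$ be the sum of these measures.

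Consider $t$ observations, with $2^l\le t<2^{l+1}$. Their i.i.d likelihood is maximized over $\mathcal C$ either at an endpoint or at their mean $\bar x$. In the second case, moving to the nearest grid point $m$ reduces the log-likelihood by $tK(f_{\bar x},f_m)$, which is bounded. So, for a large enough constant $C_1$,

$$\max_{m\in\mathcal C}\prod_{i=1}^tf_m(x_i)\le\int\prod_{i=1}^t\big[f_m(x_i)e^{\lambda v(m)}\big]\,\nu(dm)\qquad(0\le t\le n). \tag{14}$$

For $\lambda=0$, the total mass $|\nu|$ is $O(\sqrt n)$. For the other choice of $\lambda$, use $v(m)\ge c\,\mathrm{dist}(m,\mathcal S)^2$. Each grid then has mass $O(\lambda^{-1/2})$, so $|\nu|\le n^{1/4+o(1)}$.

By (Davisson et al., 1981), the probability of any hidden path given $Z_0$, under any $\mathbf p$, is at most $Cn^{k(k-1)/2}$ times its average over matrices with independent Dirichlet$(1/2,\dots,1/2)$ rows. Apply this to each path, apply (14) to the observations attached to each state, and sum over paths. We obtain

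$$\max_{\theta\in\Theta_k}g_\theta(x_1^n)\le Ck\,n^{k(k-1)/2}\,|\nu|^k\exp\Big\{\lambda\sum_{i=1}^n\psi(x_i)+C_0n\lambda^2\Big\}\rho(x_1^n).$$

Here $\rho$ is the code with uniform $Z_0$, Dirichlet rows, and emission functions $\widetilde f_m$ whose indices are drawn independently from $\nu/|\nu|$. This proves (i).

For (ii), given the hidden chain, the $\psi(X_i)$ are independent and centered, with bounded variances. Kolmogorov's strong law gives $(\sqrt n\log n)^{-1}\sum_{i\le n}\psi(X_i)\to0$ a.s. Finally, $k(k-1)/2+k/4=k^2/2-k/4$. □

## B A useful lemma on likelihood profiles

The arguments of this appendix are standard subadditivity arguments.

**Lemma 9** *Let $P$ be a source and $a_n(k)=\min_{\theta\in\Theta_k}K_n(P,P_\theta)$.*

*(i) $D_k=\lim_na_n(k)/n=\sup_na_n(k)/n$, and $D_k=0$ if and only if $k\ge k_0$.*

*(ii) For all $k,k'$, $n^{-1}[\ell_n(k')-\ell_n(k)]\to D_k-D_{k'}$ a.s.*

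*(iii) Among sources with a given number of states, $D_k$ is a continuous function of the transition matrix and the means.*

*Proof.* (i) Conditioning $P_\theta$ on $X_1^n$ changes only the initial law of the future. The chain rule, convexity and stationarity therefore give $a_{n+t}\ge a_n+a_t$, and Fekete's lemma applies. If $D_k=0$, the sets $\{\theta:K_n(P,P_\theta)=0\}$ are nonempty, compact and nested, so $k\ge k_0$. The converse is clear.

(ii) Let $t$ be a prime larger than the number of states of the source. Consecutive blocks $B_1,B_2,\dots$ of $t$ observations form a stationary ergodic sequence.

Given $\theta$, let $\theta'$ be obtained by making the initial law uniform. Let $\theta''$ be obtained by replacing $\mathbf p$ with $(1-1/t)\mathbf p+(kt)^{-1}\mathbf 1\mathbf 1^{\top}$. Then

$$g_\theta(X_1^{bt})\le\prod_{i=1}^bk\,g_{\theta'}(B_i),\qquad g_{\theta''}(X_1^{bt})\ge\prod_{i=1}^b\frac{g_\theta(B_i)}{ekt}.$$

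Since $|\log f_m(x)|\le C(1+x^2)$, the ergodic theorem holds uniformly over the compact set $\Theta_k$, and incomplete blocks are negligible.

Set $L_t(k)=t^{-1}\max_\theta E\log g_\theta(X_1^t)$. Almost surely, all limit points of $\ell_n(k)/n$ lie within $t^{-1}\log(ekt)$ of $L_t(k)$. Letting $t\to\infty$ shows that $\ell_n(k)/n$ converges a.s to a constant $L(k)$, with

$$|L(k)-L_t(k)|\le t^{-1}\log(ekt). \tag{15}$$

As $L_t(k')-L_t(k)=[a_t(k)-a_t(k')]/t$, assertion (ii) follows.

(iii) The stationary law is continuous on irreducible matrices, so $L_t(k)$ is continuous in the source. By (15), so is $L(k)$. For sources with $k_1$ states, $D_k=L(k_1)-L(k)$. □
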